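# The limits of stable marriage with asymmetric preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farczadi, Georgiou and Könemann studied stable marriage in which men have strict lists and women have asymmetric, possibly cyclic, preferences. They showed that deferred acceptance and a small linear program both decide whether a stable matching exists. We prove that these results cannot be strengthened in the ways familiar from the classical model, even if every woman compares men by majority over three criteria. Every finite meet-semilattice occurs as the set of stable matchings, and realizing one with $m$ elements takes $\Theta(m^{3/2})$ agents in the worst case. Deciding existence is P-complete, minimizing cost is NP-hard, and every stable set polytope is affinely isomorphic to the stable matching polytope of an instance with linearly many agents.

We then consider instances with $n$ women, at most $k$ of whom have intransitive preferences. The stable matching polytope has an extended formulation of size $n^2\cdot O(n/k)^k$. For fixed $\varepsilon>0$ and $k\le n^{1/2-\varepsilon}$, we construct instances that need size $\Omega(n/k)^k$.

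## 1 Introduction

In the stable marriage problem of Gale and Shapley [12], each of $n$ men and $n$ women strictly ranks the opposite side. Much more is known about this model than the existence of a solution. The stable matchings form a distributive lattice, their convex hull is described by $O(n^2)$ inequalities, and one of minimum cost can be found in polynomial time [16, 28].

These facts assume transitive preferences. A woman who compares two men by majority over three criteria may have cyclic ones. Motivated by such examples, Farczadi, Georgiou and Könemann [10] allowed the women to have arbitrary preference relations. Deciding whether a stable matching exists then becomes NP-complete. For asymmetric relations, however, they gave a deferred acceptance algorithm, and a polytope that is nonempty exactly when a stable matching exists. They also observed that this polytope can have fractional vertices.

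This leaves several questions about the asymmetric case. What remains of the lattice? Is there a better linear program that describes the stable matchings exactly? What happens if only a few women are intransitive? We answer these questions here.

**Contributions.** Let $\mathcal L(\mathcal I)$ be the set of stable matchings of an instance $\mathcal I$, ordered by the men's preferences. Let $S(\mathcal I)$ be the convex hull of their incidence vectors. In a *three-criteria instance*, each woman's relation is the majority relation of three linear orders. Such instances are asymmetric.

Our first result characterizes the possible orders and determines how many agents they require.

**Theorem 1.** *A nonempty finite poset is isomorphic to $\mathcal L(\mathcal I)$ for some asymmetric instance $\mathcal I$ if and only if it is a meet-semilattice. Every meet-semilattice with $m$ elements is realized by a three-criteria instance with at most $3m^{3/2}+5m+2$ men. For every large $m$, there is a lattice with $m$ elements that needs $\Omega(m^{3/2})$ men in any asymmetric instance realizing it.*

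Next, the algorithm of [10] has no efficient parallel counterpart unless P = NC, and it has no weighted counterpart unless P = NP.

**Theorem 2.** *For three-criteria instances, deciding whether a stable matching exists is P-complete under logspace reductions. Finding a stable matching of minimum cost is NP-hard, even with costs in $\{0,1\}$.*

Our bounds on linear programs need no complexity assumption. We write $\mathrm{xc}$ for extension complexity and $\gamma$ for an absolute constant.

**Theorem 3.** *For every graph $G$ on $v$ vertices, there is a three-criteria instance $\mathcal I$ with $2v+2$ men such that $S(\mathcal I)$ is affinely isomorphic to the stable set polytope of $G$. Every asymmetric instance with $n$ men satisfies $\mathrm{xc}(S(\mathcal I))\le\gamma^n$.*

Göös, Jain and Watson [14] gave $v$-vertex graphs whose stable set polytopes have extension complexity $2^{\Omega(v/\log v)}$. Hence $\mathrm{xc}(S(\mathcal I))$ can be $2^{\Omega(n/\log n)}$. A recent preprint [30] gives graphs with extension complexity $2^{\Omega(v)}$, and with these Theorem 3 yields the tight bound $2^{\Theta(n)}$. None of our proofs uses that preprint.

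Finally, if few women are intransitive, one can enumerate their partners. We show that this is essentially optimal.

**Theorem 4.** *Consider asymmetric instances with $n$ men and at most $k$ intransitive women, where $1\le k\le n$.*

*(a) Every such instance satisfies $\mathrm{xc}(S(\mathcal I))\le 3n^2(e\gamma n/k)^k$. A minimum-cost stable matching can be found by solving at most $n^k$ linear programs with $O(n^2)$ variables and constraints.*

*(b) For each $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that, for all large $n$ and all $k\le n^{1/2-\varepsilon}$, some such instance satisfies $\mathrm{xc}(S(\mathcal I))\ge(\delta n/k)^k$. Whenever $n\ge36k^2$, some such instance in which the intransitive women use five criteria satisfies $\mathrm{xc}(S(\mathcal I))\ge(n/(36k^2))^k$.*

*(c) Assume the Strong Exponential Time Hypothesis (SETH). For fixed $k\ge4$ and $\varepsilon>0$, a minimum-cost stable matching cannot be found in time $O(n^{k-\varepsilon})$, even with costs in $\{0,1\}$.*

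**Related work.** Later work on cyclic pairwise preferences has concentrated on existence [1, 7]. In particular, Cseh and Juhos [7] extended the algorithm of [10] to men with ties or partial orders, under strong stability and super-stability respectively. We know of no earlier representation theorem or optimization lower bound for the asymmetric model. For transitive relations, stability in the sense of [10] is a case of super-stability. For lists with ties, the super-stable matchings form a distributive lattice [25] and have a compact linear description [17].

Every finite distributive lattice is realized by a classical instance [4, 15]. The work closest to ours is that of En and Faenza [8]. They realize every $m$-element lattice with $O(m^4)$ agents in many-to-many markets with path-independent choice functions, and they prove that optimization is NP-hard in those markets. Their model differs from ours, which is one-to-one. Our upper bound in Theorem 1 follows their idea of pruning a distributive lattice with constraints that enforce joins.

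For strict lists, deciding whether a pair belongs to the man-optimal matching is complete for the class CC, which is conjectured to be smaller than P [6, 26]. Avis and Tiwary [2] exhibited a gap between linear programs for feasibility and for optimization in the case of 2SAT. We credit the sources of individual techniques where we use them.

## 2 Definitions and notation

We write $[Q]=\{1,\dots,Q\}$, and $\mathbf 1[E]$ for the indicator of a condition $E$.

### 2.1 Asymmetric preferences

An instance $\mathcal I$ has $n$ men and $n$ women. Each man $b$ has a linear order $\succ_b$ on all the women. Each woman $c$ has a relation $\rhd_c$ on the men, and we read $b\rhd_c b'$ as "$b$ beats $b'$ at $c$". All instances in this paper are *asymmetric*: $b\rhd_c b'$ and $b'\rhd_c b$ never both hold.

A woman is *intransitive* if her relation is not transitive. For odd $r$, she *uses $r$ criteria* if there are $r$ linear orders such that $b\rhd_c b'$ exactly when most of them rank $b$ above $b'$.

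Let $N(q)$ denote the partner of agent $q$ in a perfect matching $N$. A pair $(b,c)$ *blocks* $N$ if $c\succ_b N(b)$ and $N(c)$ does not beat $b$ at $c$. A perfect matching is *stable* if no pair blocks it. In $\mathcal L(\mathcal I)$ we put $N\le N'$ if every man weakly prefers $N$ to $N'$. Costs are assigned to pairs, and the cost of a matching is their sum.

### 2.2 The linear relaxation

The polytope $P(\mathcal I)$ of [10] consists of the doubly stochastic matrices $x$ satisfying
$$\sum_{c':\,c\succ_b c'}x_{bc'}\ \le\ \sum_{b':\,b'\rhd_c b}x_{b'c}\qquad\text{for all }b,c.\tag{1}$$
Its integer points are the stable matchings. The next lemma is the rounding argument of [10], which we repeat for completeness.

**Lemma 1.** *Let $x\in P(\mathcal I)$, and let $N$ give each man $b$ his favourite woman $c$ with $x_{bc}>0$. Then $N$ is a stable matching. Moreover, $b'\rhd_c N(c)$ whenever $x_{b'c}>0$ and $b'\ne N(c)$.*

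*Proof.* If $b$ chooses $c$, the left side of (1) is $1-x_{bc}$. So every other man $b'$ with $x_{b'c}>0$ beats $b$ at $c$. By asymmetry, no two men choose the same woman. If $c\succ_b N(b)$, the left side of (1) is $1$. Then every $b'$ with $x_{b'c}>0$, including $N(c)$, beats $b$ at $c$. ∎

Apply Lemma 1 to the average of two stable matchings $N$ and $N'$. It shows that giving each man the better of his two partners produces a stable matching, which is their meet $N\wedge N'$. Thus $\mathcal L(\mathcal I)$ is a meet-semilattice whenever it is nonempty. Since $N\wedge N'\subseteq N\cup N'$, we also have
$$(N\wedge N')(q)\in\{N(q),N'(q)\}\qquad\text{for every man or woman }q.\tag{2}$$

### 2.3 Extension complexity

The extension complexity $\mathrm{xc}(F)$ of a polytope $F$ is the least number of facets of a polytope that maps affinely onto $F$. It is at most the number of vertices of $F$, and it does not increase on passing to a face. We use two standard results.

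- **Unions [3].** The convex hull of polytopes $F_1,\dots,F_s$ has extension complexity at most $\sum_i(\mathrm{xc}(F_i)+1)$.
- **Rectangle covers [11, 29].** Suppose $\dim F\ge1$. Let $x^u$ be points of $F$, and let $f_a$ be affine functions that are nonnegative on $F$. Then $\{(u,a):f_a(x^u)>0\}$ is a union of at most $\mathrm{xc}(F)$ rectangles, that is, Cartesian products.

## 3 Results for three criteria

### 3.1 Encoding rule systems

A *rule system* has variables $z_i\in\{0,\dots,d_i-1\}$ and a set of rules. Each rule has one of the forms
$$z_i\ne t\qquad\text{or}\qquad z_j\ge s\ \Rightarrow\ z_i\ne t,$$
where $j\ne i$, $0\le t<d_i$ and $1\le s<d_j$. In both cases we say that the rule *forbids the value $t$ of $z_i$*. Solutions are closed under coordinatewise minimum, so these are tractable constraints of the kind studied by Jeavons and Cooper [19].

We turn a rule system into an instance. The men's lists encode implications much as in Irving and Leather [18]. The women's lists are then altered by reversing individual comparisons.

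For each variable $z_i$, create a *block* of men $b_{i,a}$ and women $c_{i,a}$, with $a\in\mathbb Z_{d_i}$. For $0\le t<d_i$, the pair $(b_{i,a},c_{i,a+t})$ has *level* $t$. Add two men $g,h$ and two women $c_g,c_h$. The number of men is $2+\sum_i d_i$.

Each rule has a *host* and a *witness*. The host of a rule forbidding a value of $z_i$ may be any woman of block $i$. The witness is $h$ if the rule has the first form, and $b_{j,s}$ if it has premise $z_j\ge s$. The preferences are as follows, with unspecified orders arbitrary.

- A man in a block lists the women of his block by increasing level, and then all other women. For $s\ge1$, the man $b_{j,s}$ then moves the hosts of all rules he witnesses to just before his level-$s$ woman.
- The men $g$ and $h$ list all block women, then $c_g$, then $c_h$.
- The women $c_g$ and $c_h$ have linear orders with $g$ first.
- A woman in a block starts from the following *base order*: the men of her block by decreasing level, then $g$, then everyone else. For each rule that she hosts, she reverses one comparison. If the rule forbids the value $t$, its witness now beats her level-$t$ man.

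For an assignment $z$, let $N_z$ consist of $(g,c_g)$, $(h,c_h)$ and all pairs of level $z_i$ in block $i$, for every $i$.

**Lemma 2.** *The map $z\mapsto N_z$ is an order isomorphism from the solutions of the system, ordered coordinatewise, onto $\mathcal L(\mathcal I)$.*

*Proof.* Let $N$ be stable. Each block woman is the first choice of her level-$0$ man, and $g$ does not beat that man at her. So $g$ is not matched to a block woman, and he prefers every block woman to his partner. At a block woman, only the men of her own block beat $g$. Hence each block is matched within itself. It follows that $N$ contains $(g,c_g)$ and $(h,c_h)$, since otherwise $(g,c_g)$ would block.

Let $t$ be the highest level that $N$ uses in block $i$. Suppose $t\ge1$ and $c_{i,a}$ is matched at level $t$. Her partner prefers $c_{i,a-1}$, with whom he has level $t-1$. The partner of $c_{i,a-1}$ must beat him, so she too is matched at level $t$. Repeating this around the block shows that all its pairs have level $t$. Thus $N=N_z$ for some assignment $z$.

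Now consider any assignment $z$. No pair within a block blocks $N_z$, because men prefer lower levels and women prefer higher ones. The man $g$ is beaten by the partner of each block woman, and $h$ is beaten by $g$ at $c_g$. Two kinds of candidate pairs $(b,c)$ remain:

- $b=h$ and $c$ is a block woman;
- $b=b_{j,s}$ with $z_j\ge s$, and $c$ hosts a rule that he witnesses.

Let $c$ belong to block $i$. Such a pair blocks exactly when $c$ has reversed the comparison between $b$ and her level-$z_i$ man. This happens exactly when $z$ violates a rule with host $c$ and witness $b$. So $N_z$ is stable if and only if $z$ is a solution.

Finally, $N_z\le N_{z'}$ if and only if $z\le z'$, because men prefer lower levels. ∎

To count criteria we use the voting construction of McGarvey [22] and Erdős and Moser [9]. Call a set of ordered pairs of men *simple* if it has the form $\bigcup_\alpha E_\alpha\times T_\alpha$, where all the sets $E_\alpha,T_\alpha$ are pairwise disjoint. We record each reversed comparison as an ordered pair with the new winner first.

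**Lemma 3.** *If a woman's reversed comparisons form a union of $r$ simple sets, then she uses $2r+1$ criteria.*

*Proof.* Take a simple set with parts $E_1,T_1,\dots,E_s,T_s$, and let $Z$ contain the remaining men. Order each part arbitrarily, and let a bar denote reversal. The two orders
$$E_1,T_1,\dots,E_s,T_s,Z\qquad\text{and}\qquad \bar Z,\bar E_s,\bar T_s,\dots,\bar E_1,\bar T_1$$
both put $E_\alpha$ above $T_\alpha$ for each $\alpha$, and they disagree on every other pair. Take these two orders for each simple set, together with the base order. Their majority reverses exactly the required comparisons. ∎

For the rest of Section 3, the woman $c_{i,t}$ hosts all rules that forbid the value $t$ of $z_i$. Her reversed comparisons all have the same loser, so they form a simple set. The resulting instance is therefore a three-criteria instance.

### 3.2 Realizing semilattices (Proof of Theorem 1)

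We saw in Section 2.2 that a nonempty $\mathcal L(\mathcal I)$ is a meet-semilattice. Conversely, let $L$ be a meet-semilattice with $m$ elements and least element $\hat0$. Write $a\lessdot a'$ if $a'$ covers $a$. If $a$ and $q$ have a common upper bound, they have a least one, denoted $a\vee q$.

Introduce a variable $y_a\in\{0,1\}$ for each $a\in L$, and a variable $w_{aa'}\in\{0,1,2\}$ for each cover $a\lessdot a'$. The rules are as follows.

1. The rule $y_{\hat0}\ne0$.
2. For each cover $a\lessdot a'$, writing $w=w_{aa'}$, the rules
$$w\ge1\Rightarrow y_a\ne0,\qquad w\ge2\Rightarrow y_{a'}\ne0,$$
$$y_a\ge1\Rightarrow w\ne0,\qquad y_{a'}\ge1\Rightarrow w\ne0,\qquad y_{a'}\ge1\Rightarrow w\ne1.$$
3. If $a$ and $q$ have no common upper bound, the rule $y_q\ge1\Rightarrow y_a\ne1$.
4. If $a\vee q$ exists and $a\lessdot a'\le a\vee q$, the rule $y_q\ge1\Rightarrow w_{aa'}\ne1$.

**Lemma 4.** *The resulting instance realizes $L$ and has at most $3m^{3/2}+5m+2$ men.*

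*Proof.* The rules in item 2 say precisely that $y_{a'}\le y_a$ and $w_{aa'}=y_a+y_{a'}$. A solution is therefore determined by the set $D=\{a:y_a=1\}$, which is nonempty and downward closed.

Let $a$ be maximal in $D$, and let $q\in D$. By item 3, $a\vee q$ exists. If $q\not\le a$, choose $a'$ with $a\lessdot a'\le a\vee q$. By maximality $a'\notin D$, so $w_{aa'}=1$, which violates item 4. Hence $D=\{q:q\le a\}$.

Conversely, for each $u\in L$ the set $\{q:q\le u\}$ gives a solution. Items 1–3 are immediate. Item 4 holds because $a,q\le u$ implies $a'\le a\vee q\le u$. The solutions are thus ordered as $L$ is, and Lemma 2 applies.

It remains to bound the number $M$ of covers, by a standard double count. Let $M_a$ be the number of elements covering $a$. Any two of them have meet $a$, so $\sum_a\binom{M_a}2\le\binom m2$. By Cauchy–Schwarz, $M^2/m-M\le m^2$, and hence $M\le m^{3/2}+m$. The instance has $2m+3M+2$ men. ∎

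For the lower bound, take a projective plane of prime order $q$. Let $L$ consist of $\hat0$, the $q^2+q+1$ points and the $q^2+q+1$ lines, ordered by incidence, with a nonempty chain placed above them. This is a lattice. By Bertrand's postulate, for every large $m$ we can arrange that $|L|=m$ and $q=\Omega(\sqrt m)$. Theorem 1 now follows from the next lemma.

**Lemma 5.** *Every asymmetric instance realizing $L$ has at least $q(q^2+q+1)$ women.*

*Proof.* Let $N_u$ be the stable matching corresponding to $u\in L$. For a point $p$, let $Z_p$ be the set of agents whose partners in $N_p$ and $N_{\hat0}$ differ. This set is a nonempty union of alternating cycles. Distinct points have meet $\hat0$, so by (2) the sets $Z_p$ are pairwise disjoint.

Say that a woman $c$ *marks* an incident point–line pair $(p,\ell)$ if $c\in Z_p$ and $N_\ell(c)\ne N_p(c)$. She marks at most one pair. Indeed, $p$ is determined by disjointness. Two lines through $p$ have meet $p$, so by (2) she keeps the partner $N_p(c)$ in at least one of their matchings.

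We claim that if $p,p'$ are distinct points of a line $\ell$, then $(p,\ell)$ or $(p',\ell)$ is marked. Let $N$ be the perfect matching that agrees with $N_p$ on $Z_p$, with $N_{p'}$ on $Z_{p'}$, and with $N_{\hat0}$ elsewhere. It gives each man the worse of his partners in $N_p$ and $N_{p'}$.

If $N$ were stable, it would be the least upper bound of these two matchings, namely $N_\ell$. But $\ell$ contains a third point $p''$. A man in $Z_{p''}$ has his $N_{\hat0}$-partner in $N$, and a strictly worse partner in $N_\ell\ge N_{p''}$. So $N$ is not stable.

Let $(b,c)$ block $N$. The matching $N$ agrees with the stable matching $N_p$ outside $Z_{p'}$, and with the stable matching $N_{p'}$ outside $Z_p$. Hence one of $b,c$ lies in $Z_p$ and the other lies in $Z_{p'}$. By symmetry, assume $c\in Z_p$. Since $c\succ_b N(b)\succeq_b N_\ell(b)$, the man $N_\ell(c)$ beats $b$ at $c$. The man $N(c)=N_p(c)$ does not. Thus $N_\ell(c)\ne N_p(c)$, and $c$ marks $(p,\ell)$.

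This proves the claim. Each line has $q+1$ points, so it belongs to at least $q$ marked pairs. Distinct pairs are marked by distinct women, which gives the bound. ∎

### 3.3 Hardness and the polytope (Proofs of Theorems 2 and 3)

We first bound the number of stable matchings. Karlin, Oveis Gharan and Weber [21] proved that a classical instance with $n$ men has at most $\gamma^n$ of them, for an absolute constant $\gamma$.

**Lemma 6.** *An asymmetric instance with $n$ men has at most $\gamma^n$ stable matchings.*

*Proof.* Fix a woman $c$, and call a man a *stable partner* of $c$ if some stable matching pairs them. Let $Y$ be a nonempty set of her stable partners. Choose such a matching for each man in $Y$, and apply Lemma 1 to their average. It shows that some member of $Y$ is beaten at $c$ by all the others. So $\rhd_c$ linearly orders her stable partners.

Give each woman the linear order that starts with her stable partners, ordered in this way. If $N$ is stable and $c\succ_b N(b)$, then $N(c)$ precedes $b$ in the new order of $c$. Every stable matching is therefore stable in the resulting classical instance. ∎

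**Proof of Theorem 3.** The upper bound follows from Lemma 6.

Given $G$, take a variable $z_i\in\{0,1\}$ for each vertex and the rule $z_j\ge1\Rightarrow z_i\ne1$ for each edge $ij$. The instance has $2v+2$ men, and the solutions are the incidence vectors of the stable sets of $G$. The incidence vector of $N_z$ is an injective affine function of $z$. By Lemma 2, this function maps the stable set polytope onto $S(\mathcal I)$. ∎

**Proof of Theorem 2.** In the instance just constructed, give each pair $(b_{i,0},c_{i,0})$ cost $1$ and all other pairs cost $0$. The minimum cost of a stable matching is the vertex cover number of $G$. This proves NP-hardness.

Existence is in P by [10]. For hardness we reduce from the monotone circuit value problem, which is P-complete [13]. Take a variable in $\{0,1\}$ for each input and each gate, and impose the following rules.

- For a true input $y$, the rule $y\ne0$.
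- For a gate $y=y'\vee y''$, the rules $y'\ge1\Rightarrow y\ne0$ and $y''\ge1\Rightarrow y\ne0$.
- For a gate $y=y'\wedge y''$, a new variable $w\in\{0,1,2\}$ and the rules
$$y'\ge1\Rightarrow w\ne0,\qquad y''\ge1\Rightarrow w\ne1,\qquad w\ge2\Rightarrow y\ne0.$$
- For the output gate $y$, the rule $y\ne1$.

By induction along the circuit, every true gate has value $1$ in every solution. So there is no solution if the output is true. If the output is false, the actual truth values form a solution, with $w=y'+y'y''$ at each AND gate.

The instance and its three criteria can be written down in logarithmic space. Since P is closed under complement, Lemma 2 gives P-hardness. ∎

## 4 Few intransitive women (Proof of Theorem 4)

### 4.1 The upper bound

Let $K$ be a set of $k$ women containing all the intransitive ones. For an injection $\sigma$ from $K$ to the men, let $F_\sigma$ be the face of $P(\mathcal I)$ on which $x_{\sigma(c)c}=1$ for all $c\in K$. We adapt the classical decomposition of fractional stable matchings [27] to this face.

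**Lemma 7.** *Every vertex of $F_\sigma$ is integral.*

*Proof.* Let $x$ be a vertex, let $N$ be given by Lemma 1, and let $\chi\in F_\sigma$ be the incidence vector of $N$. Put $\lambda=\min_b x_{bN(b)}>0$. If $\lambda=1$, then $x=\chi$.

Otherwise set $x'=(x-\lambda\chi)/(1-\lambda)$. This matrix is doubly stochastic, and its support is contained in that of $x$. We check (1) for a pair $(b,c)$.

If $N(c)$ does not beat $b$ at $c$, both sides of (1) vanish at $\chi$. So $x'$ inherits the inequality from $x$.

If $N(c)\rhd_c b$, then every man $b'$ with $x_{b'c}>0$ beats $b$ at $c$. For $c\in K$ this holds because $N(c)$ is the only such man. For $c\notin K$ it follows from Lemma 1 and transitivity. The right side of (1) therefore equals $1$ at $x'$.

Thus $x'\in F_\sigma$ and $x=\lambda\chi+(1-\lambda)x'$ with $x\ne\chi$. This contradicts the choice of $x$ as a vertex. ∎

It follows that $S(\mathcal I)$ is the convex hull of the faces $F_\sigma$. Optimizing over each of them gives the algorithm in part (a).

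If $F_\sigma$ is nonempty, then $\sigma$ extends to a stable matching. In particular, $\sigma$ is stable in the subinstance on $K\cup\sigma(K)$. By Lemma 6, at most $\binom nk\gamma^k\le(e\gamma n/k)^k$ of the faces are nonempty. Each is described by $2n^2$ inequalities together with equations. The bound for unions in Section 2.3 completes part (a).

### 4.2 The lower bound for linear programs

We need a rectangle bound for a lopsided form of unique disjointness. Sinha [24] proved lower bounds for closely related matrices. Here the constant in the exponent matters, so we give a direct induction in the style of Kaibel and Weltge [20].

For $u\in[Q]^p$ and a tuple $a=(a_1,\dots,a_p)$ of subsets of $[Q]$, put
$$H(u,a)=|\{j:u_j\in a_j\}|.$$

**Lemma 8.** *A rectangle $R=U\times A$ containing no pair with $H=1$ contains at most $2^{Qp}$ pairs with $H=0$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. For $T\subseteq[Q]$, define the rectangle
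$$R_T=\{u':(\alpha,u')\in U\text{ for some }\alpha\in T\}\times\{a':(D,a')\in A\text{ for some }D\subseteq[Q]\setminus T\}.$$
Each pair of $R_T$ has the same value of $H$ as some pair of $R$. By induction, $R_T$ contains at most $2^{Q(p-1)}$ pairs with $H=0$.

Fix $(u',a')$ with $H(u',a')=0$, and let $V=\{\alpha:(\alpha,u')\in U\}$. Every $D$ with $(D,a')\in A$ is disjoint from $V$, since otherwise $R$ would contain a pair with $H=1$. To a pair $((\alpha,u'),(D,a'))\in R$ assign the set
$$T=\{\alpha\}\cup\bigl([Q]\setminus(V\cup D)\bigr).$$
Then $(u',a')\in R_T$. Moreover, $T$ determines $\alpha$ and $D$, because $T\cap V=\{\alpha\}$ and $D=[Q]\setminus(V\cup T)$.

So the pairs of $R$ with $H=0$ inject into the disjoint union, over the $2^Q$ sets $T$, of the pairs of $R_T$ with $H=0$. ∎

We now let each intransitive woman control a group of coordinates. A similar grouping was used for independent sets by Gajarský, Hliněný and Tiwary [5].

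**Lemma 9.** *Let $Q,r\ge2$ and $n\ge kQ^r+k(k-1)r^2Q^2+2$. There is an instance with $n$ men in which $k$ women use $2r+1$ criteria, all other women have linear orders, and*
$$\mathrm{xc}(S(\mathcal I))\ge(Q/2)^{rk}.$$

*Proof.* Take variables $z_1,\dots,z_k$ with $Q^r$ values each, and identify these values with $[Q]^r$. Together they encode a vector $u\in[Q]^p$, where $p=rk$. The variable $z_i$ encodes the $i$th group of $r$ coordinates.

For coordinates $j<j'$ in different groups and $\alpha,\beta\in[Q]$, add a variable $y_{jj'\alpha\beta}\in\{0,1\}$. Add rules with premise $y_{jj'\alpha\beta}\ge1$ that forbid every value with $u_j=\alpha$ of the variable encoding $j$. Add the corresponding rules for $j'$ and $\beta$. The solutions are exactly the assignments satisfying
$$y_{jj'\alpha\beta}\le\mathbf 1[u_j\ne\alpha]\,\mathbf 1[u_{j'}\ne\beta].\tag{3}$$

Let $c_{i,0}$ host all rules that forbid values of $z_i$. The instance has $kQ^r+k(k-1)r^2Q^2+2$ men, and we pad it to size $n$ using variables with a single value.

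Only the $k$ hosts reverse any comparisons. For a coordinate $j$ in group $i$, let $E_\alpha$ contain the witnesses of the rules added to forbid $u_j=\alpha$. Let $T_\alpha$ contain the men of block $i$ whose level with $c_{i,0}$ encodes $u_j=\alpha$. Then $\bigcup_\alpha E_\alpha\times T_\alpha$ is simple. The reversals of $c_{i,0}$ are the union of these $r$ sets, so she uses $2r+1$ criteria by Lemma 3.

Every indicator that a variable takes a given value is a coordinate of the incidence vector of the matching. By (3), the inequalities
$$\sum_{\alpha,\beta}y_{jj'\alpha\beta}\le(Q-1)^2$$
are therefore valid for $S(\mathcal I)$. Let $F$ be the face on which all of them are tight. Its vertices are the solutions with equality throughout (3), so there is one vertex $x^u$ for each $u\in[Q]^p$.

Each indicator $\mathbf 1[u_j=\alpha]$ is a linear function of $x^u$. So is each product of two such indicators from the same group, since it depends on a single variable $z_i$. For coordinates in different groups, equality in (3) gives
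$$\mathbf 1[u_j=\alpha]\,\mathbf 1[u_{j'}=\beta]=y_{jj'\alpha\beta}-1+\mathbf 1[u_j=\alpha]+\mathbf 1[u_{j'}=\beta].$$
Hence for every tuple $a$ there is an affine function $f_a$ with
$$f_a(x^u)=(H(u,a)-1)^2\qquad\text{for all }u.$$
It is nonnegative at the vertices of $F$, and so on all of $F$.

There are $(Q\,2^{Q-1})^p$ pairs with $H=0$. By Section 2.3, they are covered by at most $\mathrm{xc}(F)$ rectangles containing no pair with $H=1$. Lemma 8 now gives $\mathrm{xc}(S(\mathcal I))\ge\mathrm{xc}(F)\ge(Q/2)^p$. ∎

To prove part (b), first suppose $k\le n^{1/2-\varepsilon}$. Take $r=\lceil2/\varepsilon\rceil$ and $Q=\lfloor(n/(2k))^{1/r}\rfloor$. For large $n$ we have $Q\ge2$ and
$$kQ^r+k(k-1)r^2Q^2+2\le n/2+r^2n^{1-\varepsilon}+2\le n.$$
Since $Q\ge\frac12(n/(2k))^{1/r}$, Lemma 9 gives the first claim with $\delta=1/(2\cdot4^r)$.

Next suppose $n\ge36k^2$. Take $r=2$ and $Q=\lfloor\sqrt n/(2k)\rfloor$, so that $Q\ge\sqrt n/(3k)\ge2$. Lemma 9 requires at most $4k^2Q^2\le n$ men. It uses five criteria and gives the bound $(n/(36k^2))^k$.

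### 4.3 The lower bound for algorithms

SETH asserts that for every $\eta>0$ there is a $q$ such that $q$-SAT on $v$ variables cannot be solved in time $2^{(1-\eta)v}\,\mathrm{poly}(v)$. We use the usual splitting of the variables into groups [23].

Take a $q$-CNF formula with $v$ variables and $M=O(v^q)$ distinct clauses. Split its variables into $k$ groups of size at most $\lceil v/k\rceil$. Let $z_i$ range over the truth assignments to group $i$.

For each clause and each satisfying assignment $\tau$ to the variables of that clause, add a variable $y\in\{0,1\}$. Add the rule $y\ge1\Rightarrow z_i\ne t$ whenever the value $t$ of $z_i$ disagrees with $\tau$. Let $c_{i,0}$ host the rules that forbid values of $z_i$, so that at most $k$ women are intransitive.

Fix $z_1,\dots,z_k$. If a clause is false under this assignment, all its $y$-variables must be $0$. If it is true, exactly one of them is allowed to be $1$. The formula is therefore satisfiable if and only if some solution sets $M$ of the $y$-variables to $1$. Give cost $1$ to one level-$0$ pair in the block of each $y$-variable, and cost $0$ to all other pairs. By Lemma 2, the minimum cost of a stable matching decides satisfiability.

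For fixed $k$ and $q$, the instance has $n=O(2^{v/k})$ men and can be built in time $n^3\,\mathrm{poly}(v)$. We may assume $\varepsilon\le1$, so that $k-\varepsilon\ge3$. An algorithm running in time $O(n^{k-\varepsilon})$ would then solve $q$-SAT in time $2^{(1-\varepsilon/k)v}\,\mathrm{poly}(v)$ for every $q$. This contradicts SETH and completes the proof of Theorem 4. ∎

## References

1. H. Aziz, P. Biró, T. Fleiner, S. Gaspers, R. de Haan, N. Mattei, B. Rastegari. Stable matching with uncertain pairwise preferences. AAMAS 2017.
2. D. Avis, H. R. Tiwary. Compact linear programs for 2SAT. arXiv:1702.06723.
3. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 1998.
4. C. Blair. Every finite distributive lattice is a set of stable matchings. *J. Combin. Theory A*, 1984.
5. J. Gajarský, P. Hliněný, H. R. Tiwary. Parameterized extension complexity of independent set and related problems. arXiv:1511.08841.
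6. S. Cook, Y. Filmus, D. T. M. Lê. The complexity of the comparator circuit value problem. *ACM Trans. Comput. Theory*, 2014.
7. Á. Cseh, A. Juhos. Pairwise preferences in the stable marriage problem. STACS 2019.
8. C. En, Y. Faenza. All finite lattices are stable matching lattices. arXiv:2504.17916.
9. P. Erdős, L. Moser. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.
10. L. Farczadi, K. Georgiou, J. Könemann. Stable marriage with general preferences. arXiv:1407.1853.
11. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.
12. D. Gale, L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
13. L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News*, 1977.
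14. M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 2018.
15. D. Gusfield, R. Irving, P. Leather, M. Saks. Every finite distributive lattice is a set of stable matchings for a small stable marriage instance. *J. Combin. Theory A*, 1987.
16. D. Gusfield, R. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
17. C. Hu, V. K. Garg. Characterisation of super-stable matchings. arXiv:2105.09602.
18. R. Irving, P. Leather. The complexity of counting stable marriages. *SIAM J. Comput.*, 1986.
19. P. Jeavons, M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 1995.
20. V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*, 2015.
21. A. Karlin, S. Oveis Gharan, R. Weber. A simply exponential upper bound on the maximum number of stable matchings. STOC 2018.
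22. D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
23. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.
24. M. Sinha. Lower bounds for approximating the matching polytope. SODA 2018.
25. B. Spieker. The set of super-stable marriages forms a distributive lattice. *Discrete Appl. Math.*, 1995.
26. A. Subramanian. A new approach to stable matching problems. *SIAM J. Comput.*, 1994.
27. C.-P. Teo, J. Sethuraman. The geometry of fractional stable matchings and its applications. *Math. Oper. Res.*, 1998.
28. J. H. Vande Vate. Linear programming brings marital bliss. *Oper. Res. Lett.*, 1989.
29. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 1991.
30. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, Appendix B.
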